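\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\L{\mathrm{L}}
\def\H{\mathrm{H}}
\def\C{\mathrm{C}}
\def\D{\mathrm{D}}
\def\V{\mathrm{V}}
\def\W{\mathrm{W}}
\def\Z{\mathrm{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sN}{\mathscr{N}}

\begin{document}

\title[Well-posedness of the controlled KdV-Burgers-Huxley equation]{Boundary control of the generalized Korteweg-de Vries-Burgers-Huxley equation: a short proof of well-posedness for $\delta=1,2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation
$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma),\quad x\in(0,1),\ t>0,$$
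with $\nu,\mu,\alpha,\beta>0$, $\gamma\in(0,1)$ and $\delta\in\{1,2\}$, closed by the nonlinear boundary feedback of Mohan and Singh. Their main theorem states that every initial state in $\H^3$ satisfying the boundary conditions gives rise to a unique solution in $\C^1([0,\infty);\L^2)\cap\C([0,\infty);\H^3)$. We give a short, elementary proof. Both feedback laws are imposed weakly, so that the Galerkin method applies directly, with no cutoff, surjectivity theorem or semigroup theory. One difference estimate gives uniqueness, compactness and the boundary trace needed for regularity in time. For sufficiently large $\nu$, we also prove exponential decay of strong solutions: in $\L^2$ under this feedback, and in $\H^1$, for every $\delta\geq1$, under a linear feedback.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The generalized Korteweg-de Vries-Burgers-Huxley equation is a model in which dispersion competes with diffusion, convection and a bistable reaction. Mohan and Singh \cite{MS} proposed a boundary feedback that stabilizes it when the diffusion is strong enough, and the central result of their paper is the global well-posedness of the closed-loop system. This article gives a simpler proof of that result, under the same hypotheses.

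\subsection{The model}
Let $\nu,\mu,\alpha,\beta>0$ and $\gamma\in(0,1)$. The problem is
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&u_t=\nu u_{xx}-\mu u_{xxx}-f(u)_x+r(u),\quad x\in(0,1),\ t>0,\\
&u(x,0)=u_0(x),
\end{aligned}\right.
\end{equation}
where the flux and the reaction are
$$f(s)=\frac{\alpha}{\delta+1}s^{\delta+1},\qquad r(s)=\beta s(1-s^{\delta})(s^{\delta}-\gamma).$$
Setting $\delta=1$ and $\beta=0$ gives the Korteweg-de Vries-Burgers (KdVB) equation, and setting $\mu=0$ gives the generalized Burgers-Huxley equation. Except in Theorem \ref{thm-lin}, we take $\delta\in\{1,2\}$.

\subsection{The boundary control}
For the KdVB equation, well-posedness and stability under nonlinear boundary feedback were studied in \cite{BK,LK}. The authors of \cite{JZ} obtained global results for the KdV and KdVB equations with a nonlinear feedback, building on the local theory of non-homogeneous boundary value problems (see \cite{KRZ}). For equations of second order in $x$, a Neumann feedback is a natural boundary condition, and Galerkin methods have been applied to such problems in \cite{KP,SK}.

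The feedback of \cite{MS}, which is modelled on that of \cite{BK}, is
\begin{equation}\label{bc}
u(0,t)=0,\qquad u_x(1,t)=-g_1(u(1,t)),\qquad u_{xx}(1,t)=g_2(u(1,t)),
\end{equation}
where, for a gain $\eta>0$,
\begin{equation}\label{g}
g_1(s)=(p+qs^2)s,\quad g_2(s)=\delta(p+qs^2)^2s,\quad p=\frac{\eta}{\nu},\quad
q=\begin{cases}\alpha^2/(9\eta\nu),&\delta=1,\\ \alpha/(4\nu),&\delta=2.\end{cases}
\end{equation}
Since $g_1'=p+3qs^2$ and $g_2'=\delta(p^2+6pqs^2+5q^2s^4)$, a comparison of coefficients shows that
\begin{equation}\label{gmon}
g_1'\geq0,\qquad g_2'\geq\tfrac12(g_1')^2.
\end{equation}
The second inequality is the differential form of the monotonicity condition \cite[(1.6)]{MS}.

\subsection{Difficulties, approaches and novelties}
The equation is of third order, so one integration by parts does not make both feedback laws natural boundary conditions. In \cite{MS}, the law for $u_x(1)$ is therefore built into the set
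$$\{v\in\H^2(0,1):v(0)=0,\ v_x(1)=-g_1(v(1))\}.$$
The argument there needs a density lemma for this set, a variant of the Minty-Browder theorem derived from the Hartman-Stampacchia theorem, a cutoff of the flux, $\H^3$ estimates for the resolvent, the Crandall-Liggett theorem, and an $\H^1$ estimate that removes the cutoff. It also treats the above set as a Banach space, although the set is not closed under addition.

We avoid all of these steps by means of two observations.
\begin{enumerate}
\item If the dispersive term is integrated by parts \emph{twice}, both feedback laws can be substituted into the boundary terms. The resulting form is defined on the linear space $\{v\in\H^2(0,1):v(0)=0\}$. Completing a square shows that it is monotone, up to lower order terms, on this whole space (Lemma \ref{lem-form}). The estimate that proves uniqueness thus holds for Galerkin approximations too. Applied to their time translates, it gives compactness.
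\item The same estimate bounds the trace $u_{xt}(0,\cdot)$ in $\L^2(0,T)$. This is the only boundary term in the energy identity for $u_t$ that the feedback does not determine. With this term under control, the difference quotients of $u$ converge uniformly in time, which gives the full regularity up to $t=0$.
\end{enumerate}
Beyond basic facts about Sobolev spaces, the proof uses only Picard's theorem for ordinary differential equations, Gronwall's inequality, weak compactness and the Arzel\`a-Ascoli theorem. No result of \cite{MS} is assumed.

The individual devices have well-known sources. Weak imposition of boundary conditions goes back to Nitsche \cite{Ni}. Integrating by parts repeatedly and replacing the traces by prescribed fluxes is the principle of the discontinuous Galerkin method of Cheng and Shu \cite{CS}, and our form is of this kind, on a single cell. Including the initial datum in the Galerkin space in order to estimate the time derivative is classical (see \cite{Li}). The $\L^2$ bound for the trace $u_x(0,\cdot)$ is familiar from the linear KdV equation \cite{Ro}. For functions that satisfy the feedback laws, the energy inequality \eqref{coer} and the uniqueness argument by Agmon's and Gronwall's inequalities are in \cite{MS}. Our contribution is to combine these ideas into a direct proof of existence and regularity.

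\subsection{Organization of the paper}
Section \ref{sec2} proves the well-posedness theorem (Theorem \ref{thm-main}, which is \cite[Theorem 2.6]{MS}). Section \ref{sec3} contains two applications to stabilization for large $\nu$. The elementary inequalities that we use are collected in Appendix \ref{app}.

\section{Well-posedness}\label{sec2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\L^2=\L^2(0,1)$, and $\|\cdot\|_\infty$ for the maximum norm. We abbreviate $\H^k(0,1)$ to $\H^k$. Put
$$\sL v=\mu v_{xxx}-\nu v_{xx},\qquad \sN(v)=f'(v)v_x-r(v),\qquad \sA(v)=\sL v+\sN(v),$$
$$\D(\sA)=\{v\in\H^3:\ v(0)=0,\ v_x(1)=-g_1(v(1)),\ v_{xx}(1)=g_2(v(1))\}.$$
Because $\H^1\subset\C([0,1])$ and $f',r$ are locally Lipschitz, the map $\sN:\H^1\to\L^2$ is Lipschitz on bounded sets. A \emph{strong solution} of \eqref{eq}-\eqref{bc} is a function
$$u\in\C^1([0,\infty);\L^2)\cap\C([0,\infty);\H^3)$$
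with initial value $u_0$ such that $u(t)\in\D(\sA)$ and $u_t+\sA(u)=0$ for all $t\geq0$.

\subsection{Weak formulation and estimates}
Let $\V=\{v\in\H^2:v(0)=0\}$. For $v,\varphi\in\V$, define
$$\ell(v,\varphi)=\nu(v_x,\varphi_x)+\mu(v_x,\varphi_{xx})+\mu v_x(0)\varphi_x(0).$$
Integration by parts gives
\begin{align}
\ell(v,v)&=\nu\|v_x\|^2+\frac{\mu}{2}v_x(0)^2+\frac{\mu}{2}v_x(1)^2,\label{diag}\\
(\sL v,\varphi)&=\ell(v,\varphi)-\mu v_x(1)\varphi_x(1)+\big(\mu v_{xx}(1)-\nu v_x(1)\big)\varphi(1)\quad\text{if }v\in\V\cap\H^3.\label{green}
\end{align}
Substituting the feedback laws in \eqref{green} leads to the form
\begin{equation}\label{form}
a(v,\varphi)=\ell(v,\varphi)+\mu g_1(v(1))\varphi_x(1)+\big(\mu g_2(v(1))+\nu g_1(v(1))\big)\varphi(1)+(\sN(v),\varphi).
\end{equation}
It is defined for all $v,\varphi\in\V$, and by construction
\begin{equation}\label{cons}
a(v,\varphi)=(\sA(v),\varphi)\quad\text{for }v\in\D(\sA),\ \varphi\in\V.
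\end{equation}

\begin{lemma}\label{lem-form}
Let $\kappa=\frac{\beta}{4}(1-\gamma)^2$. There is a constant $C$ such that, for all $v,w\in\V$ and $z=v-w$,
\begin{align}
a(v,v)&\geq\nu\|v_x\|^2-\kappa\|v\|^2,\label{coer}\\
a(v,z)-a(w,z)&\geq\frac{\nu}{2}\|z_x\|^2+\frac{\mu}{2}z_x(0)^2-C\big(1+\|v\|_\infty^4+\|w\|_\infty^4\big)\|z\|^2.\label{mon}
\end{align}
\end{lemma}

\begin{proof}
Put $d_i=g_i(v(1))-g_i(w(1))$. By \eqref{gmon} and the Cauchy-Schwarz inequality,
$$d_1z(1)\geq0,\qquad d_1^2\leq z(1)\int_{w(1)}^{v(1)}g_1'(s)^2\,ds\leq2d_2z(1).$$
Hence
$$\tfrac12z_x(1)^2+d_1z_x(1)+d_2z(1)\geq\tfrac12\big(z_x(1)+d_1\big)^2\geq0,$$
and \eqref{diag} and \eqref{form} give
\begin{equation}\label{key}
a(v,z)-a(w,z)\geq\nu\|z_x\|^2+\frac{\mu}{2}z_x(0)^2+\nu d_1z(1)+(\sN(v)-\sN(w),z).
\end{equation}

To prove \eqref{coer}, take $w=0$ in \eqref{key} and write $s=v(1)$. Since $(1-y)(y-\gamma)\leq\frac14(1-\gamma)^2$ for all real $y$, we have $(r(v),v)\leq\kappa\|v\|^2$. Moreover, $(f(v)_x,v)=\frac{\alpha}{\delta+2}s^{\delta+2}$, so that
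$$\nu g_1(s)s+(f(v)_x,v)=\begin{cases}s^2\big(\eta+\frac{\alpha}{3}s+\frac{\alpha^2}{9\eta}s^2\big),&\delta=1,\\[2pt] s^2\big(\eta+\frac{\alpha}{2}s^2\big),&\delta=2.\end{cases}$$
Both expressions are nonnegative, and \eqref{coer} follows.

To prove \eqref{mon}, note that $r'$ is a polynomial of even degree with negative leading coefficient. It is therefore bounded above, and $(r(v)-r(w),z)\leq C\|z\|^2$. Next, $|f(v)-f(w)|\leq\alpha m^{\delta}|z|$, where $m=\max\{\|v\|_\infty,\|w\|_\infty\}$. Integrating by parts and using Lemma \ref{lem-agmon}, we find
\begin{align*}
|(f(v)_x-f(w)_x,z)|&\leq\alpha m^{\delta}\big(z(1)^2+\|z\|\|z_x\|\big)\leq3\alpha m^{\delta}\|z\|\|z_x\|\\
&\leq\frac{\nu}{2}\|z_x\|^2+\frac{9\alpha^2}{2\nu}m^{2\delta}\|z\|^2.
\end{align*}
As $m^{2\delta}\leq1+m^4$, inserting these bounds in \eqref{key} proves \eqref{mon}.
\end{proof}

Let $\W$ be a closed subspace of $\V$. We call $u\in\C^1([0,T];\L^2)\cap\C([0,T];\W)$ a \emph{$\W$-solution} if
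\begin{equation}\label{weak}
(u_t,\varphi)+a(u,\varphi)=0\quad\text{for all }\varphi\in\W,\ t\in[0,T].
\end{equation}
By \eqref{cons}, strong solutions are $\V$-solutions. Finite-dimensional spaces $\W$ give the Galerkin approximations. The next lemma applies to both.

\begin{lemma}\label{lem-est}
Let $u,\tilde u$ be $\W$-solutions on $[0,T]$ whose initial values satisfy $\|u_0\|,\|\tilde u_0\|\leq M$, and let $z=u-\tilde u$. Then, for $t\in[0,T]$,
\begin{align}
\|u(t)\|^2+2\nu\int_0^t\|u_x\|^2\,d\tau&\leq e^{2\kappa t}\|u_0\|^2,\label{energy}\\
\|z(t)\|^2+\int_0^t\big(\nu\|z_x\|^2+\mu z_x(0,\tau)^2\big)\,d\tau&\leq C_{T,M}\|u_0-\tilde u_0\|^2,\label{diff}
\end{align}
where $C_{T,M}$ does not depend on $\W$.
\end{lemma}

\begin{proof}
Taking $\varphi=u$ in \eqref{weak} and using \eqref{coer} and Gronwall's inequality, we get \eqref{energy}. Since $\|u\|_\infty^4\leq4\|u\|^2\|u_x\|^2$, it follows that $\int_0^T(\|u\|_\infty^4+\|\tilde u\|_\infty^4)\,dt$ is bounded in terms of $T$ and $M$. Now subtract the equations for $u$ and $\tilde u$, and take $\varphi=z$. By \eqref{mon},
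$$\frac{d}{dt}\|z\|^2+\nu\|z_x\|^2+\mu z_x(0,t)^2\leq2C\big(1+\|u\|_\infty^4+\|\tilde u\|_\infty^4\big)\|z\|^2,$$
and Gronwall's inequality gives \eqref{diff}.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm-main}
Let $\nu,\mu,\alpha,\beta,\eta>0$, $\gamma\in(0,1)$ and $\delta\in\{1,2\}$, and let $g_1,g_2$ be given by \eqref{g}. For every $u_0\in\D(\sA)$, the problem \eqref{eq}-\eqref{bc} has exactly one strong solution
$$u\in\C^1([0,\infty);\L^2(0,1))\cap\C([0,\infty);\H^3(0,1)).$$
It belongs to $\H^1(0,T;\H^1)$ for every $T>0$, and it depends continuously on $u_0$ in the sense of \eqref{diff}.
\end{theorem}

\begin{proof}
Uniqueness and continuous dependence follow from \eqref{diff} with $\W=\V$. We construct the solution in three steps.

\vskip 0.1cm
\noindent\textbf{Step 1:} \emph{Galerkin approximations.}
Let $\V_n=\mathrm{span}\{u_0,x,x^2,\dots,x^n\}\subset\V$. For $\W=\V_n$, the equation \eqref{weak} is an autonomous ordinary differential equation with a locally Lipschitz right-hand side. Let $u_n$ be its solution with initial value $u_0$. By \eqref{energy}, it exists for all $t\geq0$. Since $u_0\in\D(\sA)$, taking $t=0$ and $\varphi=u_{n,t}(\cdot,0)$ in \eqref{weak} and using \eqref{cons} gives
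$$\|u_{n,t}(\cdot,0)\|\leq\|\sA(u_0)\|.$$

For $0<h\leq1$, apply \eqref{diff} to the $\V_n$-solutions $t\mapsto u_n(t+h)$ and $u_n$, with $M=e^{\kappa}\|u_0\|$. Divide by $h^2$ and let $h\to0$. As $u_n$ is a $\C^1$ curve in a finite-dimensional space, we obtain
$$\int_0^T\big(\nu\|u_{n,xt}\|^2+\mu u_{n,xt}(0,t)^2\big)\,dt\leq C_{T,M}\|\sA(u_0)\|^2.$$
The initial value does not depend on $n$. Hence, for every $T$, the sequence $u_n$ is bounded in $\H^1(0,T;\H^1)$, and the sequence of traces $u_{n,x}(0,\cdot)$ is bounded in $\H^1(0,T)$.

\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{Passage to the limit.}
Bounded sets in $\H^1(0,T;\H^1)$ are bounded in the H\"older space $\C^{1/2}([0,1]\times[0,T])$. By weak compactness and the Arzel\`a-Ascoli theorem, there are functions $u$ and $\theta$ such that, along a diagonal subsequence and for every $T$,
\begin{gather*}
u_n\to u\quad\text{weakly in }\H^1(0,T;\H^1)\text{ and uniformly on }[0,1]\times[0,T],\\
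u_{n,x}(0,\cdot)\to\theta\quad\text{weakly in }\H^1(0,T).
\end{gather*}
In particular, $u(\cdot,0)=u_0$ and $u(0,t)=0$. Also, $g_i(u_n(1,\cdot))\to g_i(u(1,\cdot))$ uniformly on $[0,T]$, and $\sN(u_n)\to\sN(u)$ weakly in $\L^2(0,T;\L^2)$. Thus, for $\varphi=x^j$ with $j\geq1$, each term of \eqref{weak} converges weakly in $\L^2(0,T)$. Suppressing the variable $t$ and writing $g_i$ for $g_i(u(1,t))$, we get, for a.e.\ $t$,
\begin{equation}\label{limit}
\begin{aligned}
(u_t+\sN(u),\varphi)&+\nu(u_x,\varphi_x)+\mu(u_x,\varphi_{xx})\\
&+\mu\theta\varphi_x(0)+\mu g_1\varphi_x(1)+(\mu g_2+\nu g_1)\varphi(1)=0.
\end{aligned}
\end{equation}
These monomials span a dense subspace of $\V$. So, outside one null set of times, \eqref{limit} holds for all $\varphi\in\V$.

Fix such a time. Test functions with compact support show that $\sL u=-u_t-\sN(u)\in\L^2$ in the sense of distributions, whence $u\in\H^3$ by Lemma \ref{lem-reg}. Formula \eqref{green} now turns \eqref{limit} into
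\begin{align*}
\mu\big(\theta-u_x(0)\big)\varphi_x(0)&+\mu\big(u_x(1)+g_1\big)\varphi_x(1)\\
&+\big[\nu\big(u_x(1)+g_1\big)-\mu\big(u_{xx}(1)-g_2\big)\big]\varphi(1)=0.
\end{align*}
The three numbers $\varphi_x(0),\varphi_x(1),\varphi(1)$ can be chosen independently. Therefore, for a.e.\ $t$,
\begin{equation}\label{ae}
u(t)\in\D(\sA),\qquad u_t+\sA(u)=0,\qquad u_x(0,t)=\theta(t).
\end{equation}

\vskip 0.1cm
\noindent\textbf{Step 3:} \emph{Continuity in time.}
Let $\Z=\H^1\times\L^2\times\R^3$, and set
$$\Phi=\big(u,\ \sN(u),\ \theta,\ -g_1(u(1,\cdot)),\ g_2(u(1,\cdot))\big).$$
Since $\sN,g_1,g_2$ are Lipschitz on bounded sets, $\Phi\in\H^1(0,T;\Z)$ for every $T$. Its difference quotients
$$D_h\Phi(t)=\frac{\Phi(t+h)-\Phi(t)}{h}=\frac1h\int_0^h\Phi'(t+\tau)\,d\tau$$
therefore converge to $\Phi'$ in $\L^2(0,T;\Z)$ as $h\downarrow0$.

For $h,k>0$, let $z=D_hu-D_ku$ and $F=D_h\sN(u)-D_k\sN(u)$. By \eqref{ae}, for a.e.\ $t$ we have $z\in\V\cap\H^3$, $z_t=-\sL z-F$ and
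$$D_h\Phi-D_k\Phi=\big(z,\ F,\ z_x(0),\ z_x(1),\ z_{xx}(1)\big).$$
From \eqref{diag} and \eqref{green},
$$-\frac12\frac{d}{dt}\|z\|^2=\nu\|z_x\|^2+\frac{\mu}{2}z_x(0)^2-\frac{\mu}{2}z_x(1)^2+\big(\mu z_{xx}(1)-\nu z_x(1)\big)z(1)+(F,z).$$
The right-hand side is at most $C\|D_h\Phi-D_k\Phi\|_{\Z}^2$ in absolute value. Since $\|z\|^2$ is absolutely continuous in $t$, it follows that
$$\max_{[0,T]}\|z\|^2\leq\int_0^T\Big(\frac1T\|z\|^2+\Big|\frac{d}{dt}\|z\|^2\Big|\Big)dt\leq C_T\int_0^T\|D_h\Phi-D_k\Phi\|_{\Z}^2\,dt\to0$$
as $h,k\downarrow0$. Thus $D_hu$ converges in $\C([0,T];\L^2)$. Its limit is $u_t$, and so $u\in\C^1([0,\infty);\L^2)$.

Both sides of the identity $\sL u=-u_t-\sN(u)$ are now continuous in $t$ as distributions in $x$, so the identity holds for every $t\geq0$. Its right-hand side is continuous in $\L^2$, and $u$ is continuous in $\H^1$. Lemma \ref{lem-reg}, applied to $u(t)$ and to $u(t)-u(t')$, gives $u\in\C([0,\infty);\H^3)$. By continuity, the boundary conditions hold for every $t\geq0$.
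\end{proof}

\section{Stabilization}\label{sec3}

The energy inequality gives \cite[Theorem 3.1]{MS} at once. The argument is the one used there, with the sharp Poincar\'e constant.

\begin{theorem}\label{thm-L2}
Under the hypotheses of Theorem \ref{thm-main}, the strong solution satisfies
$$\|u(t)\|\leq e^{-\zeta t}\|u_0\|\quad\text{for }t\geq0,\qquad\text{where }\zeta=\frac{\pi^2\nu}{4}-\frac{\beta}{4}(1-\gamma)^2.$$
The system is thus exponentially stable in $\L^2$ if $\nu>\frac{\beta}{\pi^2}(1-\gamma)^2$, and in particular if $\nu>\frac{\beta}{4}(1-\gamma)^2$.
\end{theorem}

\begin{proof}
By \eqref{cons}, \eqref{coer} and Lemma \ref{lem-agmon}, $\frac12\frac{d}{dt}\|u\|^2=-a(u,u)\leq-\zeta\|u\|^2$.
\end{proof}

For general $\delta\geq1$ and large $\nu$, the authors of \cite{MS} use the linear feedback $g_1(s)=g_2(s)=s$, that is,
\begin{equation}\label{linbc}
u(0,t)=0,\qquad u_x(1,t)=-u(1,t),\qquad u_{xx}(1,t)=u(1,t).
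\end{equation}
This case follows from our construction and a cutoff, once their two multipliers $u$ and $-u_{xx}$ are combined into one. To allow non-integer $\delta$, we let $s^\delta$ denote a fixed one of the two functions $|s|^{\delta}$ and $|s|^{\delta-1}s$, and put $s^{\delta+j}=s^js^{\delta}$. This includes the usual powers when $\delta$ is an integer.

\begin{theorem}\label{thm-lin}
Let $\mu,\alpha,\beta>0$, $\gamma\in(0,1)$ and $\delta\geq1$, and suppose that
\begin{equation}\label{large}
\nu\geq\frac{\alpha^2}{2\beta(2\delta+1)},\qquad\varrho:=\nu-\frac{\beta}{2}(1+\gamma^2)>0.
\end{equation}
For every $u_0\in\H^3$ satisfying the boundary conditions \eqref{linbc}, the problem \eqref{eq}, \eqref{linbc} has a unique strong solution. The function $E(t)=4\|u(t)\|^2+\|u_x(t)\|^2+u(1,t)^2$ satisfies
\begin{equation}\label{decay}
\max\big\{\|u(t)\|_{\H^1}^2,\ \|u(t)\|_\infty^2\big\}\leq E(t)\leq e^{-4\varrho t/3}E(0),\qquad t\geq0.
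\end{equation}
\end{theorem}

\begin{proof}
The first inequality in \eqref{decay} and the bound $E\leq6\|u_x\|^2$ follow from Lemma \ref{lem-agmon}.

\vskip 0.1cm
\noindent\textbf{Step 1:} \emph{A truncated problem.}
Fix $R>E(0)^{1/2}$, and multiply $f$ and $r$ by a smooth compactly supported function equal to $1$ on $[-R,R]$. The new functions have bounded Lipschitz derivatives, and the linear feedback satisfies \eqref{gmon}. Hence \eqref{key} holds, and the proof of \eqref{mon} gives
$$a(v,z)-a(w,z)\geq\frac{\nu}{2}\|z_x\|^2+\frac{\mu}{2}z_x(0)^2-C_R\|z\|^2.$$
For $w=0$, this is \eqref{coer} with different constants. The proofs of Lemma \ref{lem-est} and Theorem \ref{thm-main} use the nonlinearities only through these two inequalities and the local Lipschitz continuity of $f',r,g_1,g_2$. The truncated problem therefore has a unique strong solution $u$, and $u\in\H^1(0,T;\H^1)$ for all $T$. In particular, $E$ is locally absolutely continuous.

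\vskip 0.1cm
\noindent\textbf{Step 2:} \emph{Decay.}
Let $[0,T_*)$ be the maximal interval on which $\|u(t)\|_\infty<R$. On this interval $u$ solves the original equation, which we multiply by $\psi=4u-u_{xx}$. With $s=u(1,t)$, integration by parts gives, for a.e.\ $t<T_*$,
\begin{align*}
(u_t,\psi)&=\tfrac12E',\\
(\sL u,\psi)&=4\nu\|u_x\|^2+\nu\|u_{xx}\|^2+\big(4\nu+\tfrac32\mu\big)s^2+2\mu u_x(0,t)^2+\tfrac12\mu u_{xx}(0,t)^2,\\
(f(u)_x,\psi)&=\tfrac{4\alpha}{\delta+2}s^{\delta+2}-\alpha(u^{\delta}u_x,u_{xx}),\\
-(r(u),\psi)&=4\beta\|u^{\delta+1}\|^2+\beta(2\delta+1)\|u^{\delta}u_x\|^2+\beta|s|^{2\delta+2}-\beta(1+\gamma)(u^{\delta+1},\psi)+\beta\gamma E.
\end{align*}
The four left-hand sides add up to zero. By \eqref{large},
$$\alpha^2\leq2\nu\beta(2\delta+1)\leq\nu\beta(\delta+2)^2,\qquad\beta(1+\gamma)^2\leq2\beta(1+\gamma^2)\leq4\nu.$$
Completing squares, we therefore have
\begin{align*}
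4\nu s^2+\tfrac{4\alpha}{\delta+2}s^{\delta+2}+\beta|s|^{2\delta+2}&\geq0,\\
\tfrac{\nu}{2}\|u_{xx}\|^2-\alpha(u^{\delta}u_x,u_{xx})+\beta(2\delta+1)\|u^{\delta}u_x\|^2&\geq0,\\
\tfrac{\nu}{2}\|u_{xx}\|^2+\beta(1+\gamma)(u^{\delta+1},u_{xx})+2\beta\|u^{\delta+1}\|^2&\geq0,\\
2\beta\|u^{\delta+1}\|^2-4\beta(1+\gamma)(u^{\delta+1},u)+\beta\gamma E&\geq-2\beta(1+\gamma^2)\|u\|^2.
\end{align*}
Adding these inequalities yields
$$\tfrac12E'\leq-4\nu\|u_x\|^2+2\beta(1+\gamma^2)\|u\|^2\leq-4\varrho\|u_x\|^2\leq-\tfrac23\varrho E.$$
This proves \eqref{decay} on $[0,T_*)$. There $\|u(t)\|_\infty^2\leq E(0)<R^2$, so $T_*=\infty$ by continuity.

Finally, two strong solutions with the same initial value are bounded on $[0,1]\times[0,T]$. For large $R$ they solve the same truncated problem on $[0,T]$, and they coincide by \eqref{diff}.
\end{proof}

\begin{remark}
Condition \eqref{large} is implied by the condition \cite[(3.3)]{MS} of Theorems 3.2-3.4 there. Estimate \eqref{decay} concerns strong solutions, and its right-hand side involves the $\H^1$ norm of $u_0$. For the linear feedback, we do not claim a bound in terms of $\|u_0\|$ alone.
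\end{remark}

\appendix
\section{Some Useful Inequalities}\label{app}

\begin{lemma}[Poincar\'e's and Agmon's inequalities]\label{lem-agmon}
If $v\in\H^1$ and $v(0)=0$, then
$$\|v\|\leq\|v\|_\infty\leq\|v_x\|,\qquad\|v\|_\infty^2\leq2\|v\|\|v_x\|,\qquad\|v\|\leq\tfrac{2}{\pi}\|v_x\|.$$
\end{lemma}

\begin{proof}
For the first two assertions, apply the Cauchy-Schwarz inequality to $v(x)=\int_0^xv_x$ and $v(x)^2=2\int_0^xvv_x$. For the third, let $\lambda_j=(j+\frac12)\pi$, $j\geq0$. Then $(v_x,\cos\lambda_jx)=\lambda_j(v,\sin\lambda_jx)$, and we apply Parseval's identity in the orthonormal bases $\{\sqrt2\sin\lambda_jx\}$ and $\{\sqrt2\cos\lambda_jx\}$.
\end{proof}

\begin{lemma}\label{lem-reg}
If $v\in\H^1$ and $\sL v\in\L^2$ in the sense of distributions, then $v\in\H^3$ and
$$\|v\|_{\H^3}\leq C\big(\|\sL v\|+\|v\|_{\H^1}\big).$$
\end{lemma}

\begin{proof}
The distribution $\mu v_{xx}-\nu v_x$ has its derivative in $\L^2$, so it belongs to $\H^1$. Hence $v_{xx}\in\L^2$, and then $\mu v_{xxx}=\sL v+\nu v_{xx}\in\L^2$. The estimate follows from this identity and the standard interpolation inequality $\|v_{xx}\|\leq\varepsilon\|v_{xxx}\|+C_\varepsilon\|v_x\|$ with $\varepsilon=\mu/(2\nu)$.
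\end{proof}

\end{document}
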